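# LEARNING THE SCALE IN CONFORMAL PREDICTION: A COMPUTATIONAL THRESHOLD AT FULL NORMALIZATION UNDER NOISY-PARITY HARDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal calibration makes any fitted scale model valid, so the model can be chosen to make intervals short. We ask whether this choice can be made efficiently. Consider intervals with a fixed center and radius $t(x)^\gamma$, where $t$ is linear in $d$ features and nonnegative on the inputs. A learner may miss with probability at most $\alpha<1/2$. Its mean length is compared with the shortest rule in the family that misses with probability at most $\beta<\alpha$.

With unlimited computation, $O(d)$ observations give a length ratio arbitrarily close to one for every exponent. For $\gamma\ge1$, a polynomial-time conformal procedure has a ratio depending only on $\gamma$ and $\beta/\alpha$. For every $0<\gamma<1$, the optimal worst-case ratio in polynomial time is exactly $1/\{2(\alpha-\beta)\}$, assuming that learning parity with noise cannot be solved in time $2^{O(n^{1-c})}$ for any $c>0$. A randomized interval that ignores the input already approaches this ratio. For symmetric unimodal errors, under the same assumption, the optimal ratio is $1/\{4(\alpha-\beta)\}$, and ordinary split conformal prediction approaches it. The lower bounds allow prediction sets of any shape and hold unconditionally for statistical-query learners. Their proof constructs polynomials of sublinear degree that lie above a parity function and approximate it in $L^\gamma$, which is possible exactly when $\gamma<1$.

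## 1 INTRODUCTION

A prediction interval should be wide where errors are large and narrow where they are small. Conformal prediction lets the analyst pursue this goal with any model of error scale, because independent calibration restores marginal coverage (Vovk et al., 2005; Lei et al., 2018). Many recent methods therefore train the model to minimize average length (Bai et al., 2022; Kiyani et al., 2024; Xie et al., 2024; Le Bars & Humbert, 2025).

However, the resulting optimization problem is not convex. Statistical guarantees describe the intervals obtained once it has been solved. They leave open whether an efficient method can obtain comparable intervals, perhaps from a different model altogether.

We start from the analysis of scale exponents by Anonymous (2027). That paper uses a radius proportional to a power $\gamma$ of the scale, where $\gamma=1$ is called full normalization. In a regular oracle location–scale model with varying scale, it proves that lowering $\gamma$ slightly below one reduces expected length, even after finite calibration. Its bound for fitted intervals contains an error term for the scale model, whose size is assumed rather than derived for a learner.

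Our main question is whether the gains of such a family can be collected when the scale must be learned. For linear scale models, the answer changes abruptly at full normalization. Suppose that a 90% interval is compared with the best 95% interval in the family. At $\gamma=1$, a linear program comes within a factor $1.39$ for every distribution. At $\gamma=0.99$, under our hardness assumption, the best worst-case factor in polynomial time is $10$. The same factor can be approached without looking at the input. Our contributions are:

- **Sharp lower bounds.** Under subexponential hardness of learning parity with noise (LPN), we determine the optimal polynomial-time length ratio for every $0<\gamma<1$, both for arbitrary errors and for unimodal errors. This includes linear models of the variance, where $\gamma=1/2$. The same ratios hold for log-linear scale models.
- **Mechanism.** Under the same assumption, any finite Gaussian scale model with dyadic group probabilities and rational scales can be hidden in the features. The family nearly contains any prescribed groupwise rule, yet no efficient learner improves appreciably on constant width. The main tool is a one-sided approximation theorem on the Boolean cube.
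- **Method.** For $\gamma\ge1$, we give a polynomial-time conformal procedure whose length ratio depends only on $\gamma$ and $\beta/\alpha$. It needs no assumption on the distribution or the size of the coefficients.

## 2 RELATED WORK

**Optimizing marginal length.** Scott & Nowak (2006) analyze empirical minimum-volume sets over classes of bounded complexity. Bai et al. (2022), Kiyani et al. (2024), and Le Bars & Humbert (2025) develop conformal versions, and Xie et al. (2024) optimize the score by boosting. Fan et al. (2023) point out the nonconvexity of the coverage constraint. They avoid it by minimizing mean squared width subject to covering every training point and then rescaling. We ask what any efficient method can guarantee for mean width itself.

**Computational limits.** The closest earlier work is Gao et al. (2025), whose comparison with a slightly more conservative benchmark we adopt. They study confidence balls without covariates. They prove hardness for learners that must output a ball, and bypass it by outputting an ellipsoid. Our lower bounds allow every efficiently evaluable prediction set and match an upper bound exactly. We know of no earlier result of this kind for scale learning.

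**Parities and polynomial approximation.** Kalai et al. (2008) derive hardness of agnostic learning from subexponential hardness of LPN. Daniely (2016) uses low-degree polynomials that agree with parity on most inputs to represent it in a lifted feature space. We follow these reductions, and our statistical-query argument follows Blum et al. (1994). Agreement on most inputs is insufficient here, since an interval is charged for its length on the exceptional inputs too. We must also keep the polynomial nonnegative. Theorem 3 provides both properties. Approximation in $L^1$ governs agnostic classification by statistical queries under product distributions (Dachman-Soled et al., 2015). We exploit the different geometry of $L^\gamma$ for $\gamma<1$, familiar from Day (1940).

**Rounding and randomization.** Relaxing a chance constraint and enlarging the solution is a known approximation technique (Xie & Ahmed, 2020), as is choosing the enlargement at random (Shmoys et al., 1997). Our procedure for $\gamma\ge1$ combines them with clipping and calibration. Multiplication by a uniform variable is the device of Bell & Cover (1980). Min et al. (2026) discuss how randomization can shorten conformal intervals. Our lower bounds allow such randomization.

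## 3 PROBLEM SETTING AND INTERVAL CONSTRUCTION

### 3.1 PREDICTION TARGET AND BENCHMARK

Fix a point predictor and let $Y$ denote its residual at input $X$. Write $R=|Y|$, and let $\phi(X)\in\mathbb R^d$ be known features. A prediction rule is a measurable function $C(x,y)\in[0,1]$, the probability that $y$ is included at input $x$. Its coverage and mean length are

$$\operatorname{cov}(C)=\mathbb E\,C(X,Y),\qquad \operatorname{len}(C)=\mathbb E\int C(X,y)\,dy .$$

For a learned rule, these expectations are over a fresh observation. The benchmark for exponent $\gamma>0$ is

$$W_\gamma(\beta)=\inf\Big\{2\,\mathbb E\,t(X)^\gamma:\ t=\theta^\top\phi,\ \ t(X)\ge0\text{ a.s.},\ \ \mathbb P\{R>t(X)^\gamma\}\le\beta\Big\}. \tag{1}$$

The coefficients may have either sign, and $\inf\emptyset=\infty$.

Fix $0<\beta<\alpha<1/2$. A learner has **ratio** $A$ if, for every $d$ and every distribution, with probability at least $2/3$ over its i.i.d. sample and internal randomness,

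$$\operatorname{cov}(\widehat C)\ge1-\alpha,\qquad \operatorname{len}(\widehat C)\le A\,W_\gamma(\beta). \tag{2}$$

The output need not belong to the family or be an interval. We say that errors are **unimodal** if $r\mapsto\mathbb P(R\le r\mid X=x)$ is concave on $[0,\infty)$ for almost every $x$. This includes conditional laws that are symmetric and unimodal about zero.

### 3.2 CALIBRATION AND RULES THAT IGNORE THE INPUT

Each of our procedures fixes a score $S$ before seeing a calibration sample of size $m$. The score may use an auxiliary variable $V$, drawn independently for each observation. For a small constant $\zeta>0$, let $\widehat q$ be the $\lceil(m+1)(1-\alpha+\zeta)\rceil$th smallest calibration score, and report $\{y:S(x,y,V)\le\widehat q\}$. The usual rank argument gives marginal coverage at least $1-\alpha$ under exchangeability.

Ordinary split conformal prediction (SCP) uses $S=R$. **Randomized SCP** uses $S=R/V$, with $V$ uniform on $(0,1]$. Neither score depends on the input.

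### 3.3 LEARNING THE SCALE WHEN $\gamma\ge1$

Put $T=R^{1/\gamma}$ and split the fitting sample into $\lceil6/\zeta\rceil$ equal blocks. On each block, with empirical mean $\widehat{\mathbb E}$, solve the following problem to within a factor $1+\zeta$:

$$\min_{t=\theta^\top\phi}\ \widehat{\mathbb E}\,t^\gamma\quad\text{subject to}\quad t(X_i)\ge0\ \text{ for all }i,\qquad \widehat{\mathbb E}\,(1-t/T)_+\le\beta+\zeta^2. \tag{3}$$

Terms with $T=0$ count as zero. The problem is convex, and is a linear program when $\gamma=1$. Keep the solution $\widehat t$ with the smallest objective value $\widehat w$. For a constant $\rho'$ slightly above $\beta/\alpha$, define

$$\widehat s(x)=\min\{\widehat t(x)_+^\gamma,\ \widehat w/\zeta\},\qquad S=R-\widehat s(X)V^{-\gamma},\qquad V\sim\text{Uniform}[1-\rho',1]. \tag{4}$$

If every block is infeasible, set $\widehat s=0$. Calibrate this score as above.

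### 3.4 COMPUTATION

A learner runs in polynomial time if training and one membership decision take time polynomial in $d$, with $\alpha,\beta,\gamma$ fixed. Responses are read to finite precision. Polynomial dependence on the bit length of the features and on the binary exponents of the responses is also allowed. In our hard examples these quantities are polynomial in $d$ with probability $1-o(1)$.

A statistical-query (SQ) learner sees no samples (Kearns, 1998). It submits functions $h(X,Y)\in[-1,1]$ and receives their means up to an adversarial error $\tau$. It is polynomial if the number of queries and $1/\tau$ are polynomial in $d$.

For a set $I$ of coordinates, write $\chi_I(a)=\prod_{i\in I}a_i$. We call such a function a monomial.

**Assumption LPN.** *Let $I\subseteq[n]$ be uniform and fix $\nu\in(0,1/2)$. Consider independent pairs $(a,\chi_I(a)e)$, with $a$ uniform on $\{\pm1\}^n$ and an independent sign $e$ equal to $-1$ with probability $\nu$. For every such $\nu$ and every $c>0$, each randomized algorithm running in time $2^{O(n^{1-c})}$ has advantage $o(1)$ in distinguishing these pairs from uniform pairs.*

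The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003).

## 4 EFFICIENCY AND COMPLEXITY ANALYSIS

We first state the threshold, then describe the distributions behind the lower bound and the approximation theorem that produces them.

### 4.1 THE THRESHOLD AT FULL NORMALIZATION

**Theorem 1 (Length ratios).** *Fix $0<\beta<\alpha<1/2$ and put $\rho=\beta/\alpha$.*

*(a) For every $\gamma>0$, each ratio above $1$ is attained with $O(d)$ observations if running time is unrestricted.*

*(b) For $\gamma\ge1$, the procedure of Section 3.3 attains, in polynomial time and with $O(d)$ observations, each ratio above*

$$\kappa_\gamma(\rho)=\frac1\rho\int_{1-\rho}^1v^{-\gamma}\,dv,\qquad\text{where}\quad \kappa_1(\rho)=\frac1\rho\log\frac1{1-\rho}.$$

*(c) For $0<\gamma<1$, randomized SCP attains each ratio above*

$$\frac1{2(\alpha-\beta)}.$$

*Under Assumption LPN, no polynomial-time learner attains a ratio below this value.*

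*(d) For $0<\gamma<1$ and distributions with unimodal errors, ordinary SCP attains each ratio above $1/\{4(\alpha-\beta)\}$. Under Assumption LPN, no polynomial-time learner attains a ratio below this value on these distributions.*

*For polynomial SQ learners, the lower bounds in (c) and (d) hold without Assumption LPN.*

Part (a) is a routine uniform-convergence result. It shows that the obstacle in (c) and (d) is computational. At $\beta=\alpha/2$, the ratio in (b) does not depend on the coverage level, whereas the ratio in (c) equals $1/\alpha$.

### 4.2 HIDING A SCALE MODEL

A **group model** consists of a label $G$ uniform on $\{\pm1\}^b$, response laws $Q_z$, and radii $r_z>0$, indexed by $z\in\{\pm1\}^b$. Each $Q_z$ is a centered Gaussian law or is uniform on a set $\{y:u<|y|\le u'\}$, with rational parameters. We require the mixture density to be nonincreasing in $|y|$. Repeating labels gives arbitrary dyadic group probabilities. With $Y\sim Q_G$, define

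$$\beta_0=\mathbb P(R>r_G),\qquad w_0=2\,\mathbb E\,r_G,\qquad H(w)=\mathbb P(R\le w/2).$$

Thus $H(w)$ is the coverage of the interval of constant length $w$.

**Theorem 2 (Hidden groups).** *Fix $0<\gamma<1$, a group model, and $\eta\in(0,1)$. There is $c=c(\gamma)>0$ such that, along a sequence $d\to\infty$, there are random distributions $P$ with orthonormal $\pm1$-valued features and the following properties.*

*(i) The label is a function $G(X)$ of the input, it is uniform, and $Y\mid X\sim Q_{G(X)}$.*

*(ii) With probability $1-o(1)$, some $t=\theta^\top\phi\ge0$ satisfies*

$$\mathbb P\{t(X)^\gamma\ne r_{G(X)}\}\le\eta,\qquad 2\,\mathbb E\,t(X)^\gamma\le w_0+\eta.$$

*In particular, $W_\gamma(\beta_0+\eta)\le w_0+\eta$.*

*(iii) Under Assumption LPN, every learner running in time $\exp\{(\log d)^{1+c}\}$ satisfies, with probability $1-o(1)$ over $P$ and its run,*

$$\operatorname{cov}(\widehat C)\le H\{\operatorname{len}(\widehat C)\}+\eta. \tag{5}$$

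*The same holds unconditionally, for a suitable valid oracle, for SQ learners whose number of queries and inverse tolerance obey this bound.*

Equation (5) says that a constant-width interval of the same mean length covers essentially as often as the learned rule. When the $Q_z$ are Gaussian, every $P$ is an exact Gaussian location–scale model with known center and with scale bounded above and away from zero.

The theorem also applies to the usual marginal guarantee. Suppose an efficient learner has marginal coverage $1-\alpha$ under every distribution. Since $H$ is concave, averaging (5) shows that, for some $P$ satisfying (ii), its expected length $w$ obeys $H(w)\ge1-\alpha-\eta-o(1)$.

### 4.3 LOW-DEGREE MAJORANTS

**Theorem 3 (Majorants below exponent one).** *For each $0<\gamma<1$ there are $c_0\in(0,1)$ and $C_0>0$ with the following property. Let $F:\{\pm1\}^N\to\mathbb R$ be a sum of at most $K$ monomials, of any degrees, with coefficients at most $M$ in absolute value. Then there is a polynomial $f$ of degree at most $C_0N^{1-c_0}$ such that $f\ge F$ everywhere and, under the uniform distribution,*

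$$\mathbb P(f\ne F)\le2K\,2^{-\sqrt N},\qquad \mathbb E(f-F)^\gamma\le2KM^\gamma\,2^{-\sqrt N}. \tag{6}$$

**Why the threshold is one.** A spike of height $2^k$ on a set of probability $2^{-k}$ has mean one, so it can cancel a Fourier coefficient of size one. Its cost in length is only $2^{-(1-\gamma)k}$. We place the spike so that it cancels a monomial while creating only monomials of smaller degree, and repeat with increasingly narrow spikes. At $\gamma=1$ the cost no longer vanishes, and no other construction can work. Indeed, if $F=\chi_{[N]}$ and $\deg f<N$, then $\mathbb E|f-F|\ge\mathbb E\{(F-f)F\}=1$.

### 4.4 OTHER SCALE RESPONSES

**Proposition 4 (Other responses).** *Replace the radius $t^\gamma$ in (1) by $g(t)$, where $g$ is nonnegative and nondecreasing and its range contains $(0,\infty)$.*

*(a) If $g$ is defined on $\mathbb R$ and the constraint $t\ge0$ is dropped, then Theorem 1(c,d) holds, including its SQ version.*

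*(b) If $g$ is defined on $[0,\infty)$ and $g(t)=o(t)$ as $t\to\infty$, then the upper bounds and the SQ lower bounds of Theorem 1(c,d) hold.*

Part (a) covers exponential, softplus, and positive-part responses. The last of these shows that nonnegativity is needed in Theorem 1(b). Part (b) covers responses as close to linear as $t/\log(e+t)$.

## 5 GAUSSIAN EXAMPLES

Anonymous (2027, Table 2) considers two equally likely Gaussian groups with scales one and three. At 90% coverage, exponent $3/4$ gives mean length about $6.29$, while constant width gives about $7.69$. Apply Theorem 2 with $\gamma=3/4$ and these radii. A nonnegative linear model is then proportional to the true scale on all but an arbitrarily small fraction of inputs. Its partially normalized interval essentially attains $6.29$. Under Assumption LPN, every marginally valid polynomial-time method has expected length essentially at least $7.69$ on some such distribution.

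Unequal groups give a gap that grows with the coverage level.

**Corollary 5 (Two Gaussian groups).** *Let $0<\gamma<1$, $0<\alpha<1/2$, and $\beta=\alpha/2$. Under Assumption LPN, no polynomial-time learner has ratio $0.29/\alpha$ on Gaussian location–scale models with center zero and two scale values.*

Table 1: **Worst-case polynomial-time length ratios at $\beta=\alpha/2$.** The lower bounds for $\gamma<1$ use Assumption LPN.

| Coverage | $\gamma=1$, any errors | $\gamma<1$, any errors | $\gamma<1$, unimodal | $\gamma<1$, Gaussian |
|---|---|---|---|---|
| 90% | at most 1.39 | 10 | 5 | at least 2.9 |
| 95% | at most 1.39 | 20 | 10 | at least 5.8 |
| 99% | at most 1.39 | 100 | 50 | at least 29 |

## 6 DISCUSSION

With a known scale, moving the exponent below one can shorten intervals. With a learned linear scale, under Assumption LPN, the same move removes every worst-case guarantee beyond what is available without the input. Tuning an exponent for an already fitted scale remains easy. The difficulty lies in competing with the best scale model for that exponent.

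These are worst-case results in growing dimension, and they do not contradict gains observed on particular datasets. The hard examples use coefficients of both signs, a small amount of misspecification, and rare inputs on which the linear model is very large. They do not cover norm-bounded models or nonnegative combinations of nonnegative proxies. We have not shown that $\kappa_\gamma$ is optimal for $\gamma\ge1$. All coverage statements are marginal over inputs.

## A PROOFS

We first construct the majorants, use them to hide a group model, and choose the models that give sharp lower bounds. We then prove the upper bounds and treat other responses.

### A.1 Proof of Theorem 3

The basic step lowers the degree of one monomial by adding a nonnegative spike.

**Lemma 6 (One monomial).** *Let $k\ge2$ be an integer, let $|I|\ge6k$, and let $a\ne0$. There is a function $\mu$ that equals $2^k$ with probability $2^{-k}$ and is zero otherwise, such that $a\chi_I+|a|\mu$ is a sum of $2^k-1$ monomials. Each has coefficient $\pm a$ and degree at most $3|I|/4$.*

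*Proof.* Choose independent uniform subsets $B_1,\dots,B_{k-1}$ of $I$. The symmetric difference $B$ of any nonempty subfamily is a uniform subset of $I$. By Hoeffding's inequality,

$$\mathbb P\big\{|B|\notin[\,|I|/4,\ 3|I|/4\,]\big\}\le2e^{-|I|/8}.$$

The union bound over subfamilies is at most $2^ke^{-3k/4}<1$. We can therefore fix the sets so that every such $B$ has size in this range.

No such $B$ is empty or equal to $I$. Hence $I,B_1,\dots,B_{k-1}$ are linearly independent over $\mathbb F_2$, and their monomials are independent uniform signs. Define

$$\mu=\{1-\operatorname{sgn}(a)\chi_I\}\prod_{i=1}^{k-1}(1+\chi_{B_i}).$$

This function has the stated distribution. Its expansion consists of $1$, $-\operatorname{sgn}(a)\chi_I$, and the terms $\chi_B$ and $-\operatorname{sgn}(a)\chi_{I\setminus B}$. The term in $\chi_I$ cancels in $a\chi_I+|a|\mu$, and every other term has degree at most $3|I|/4$. □

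**Iteration.** Fix an integer $\Lambda\ge1+2/(1-\gamma)$ and put

$$h=\lceil\sqrt N\rceil,\qquad k_j=h\Lambda^j,\qquad D_j=(3/4)^jN.$$

For bounded $N$ we may take $f=F$ and enlarge $C_0$, so assume $N\ge6h$. Let $L\ge0$ be the largest integer with $D_L\ge6k_L$.

Start from $F_0=F$, regarded as a list of terms. We never combine equal monomials. At step $j=1,\dots,L$, apply Lemma 6 with $k=k_j$ to every term of $F_{j-1}$ whose degree exceeds $D_j$. The lemma applies because $D_j\ge6k_j$. Call the result $F_j$. By induction, $F_j\ge F_{j-1}$, every term has degree at most $D_j$, and every coefficient is at most $M$ in absolute value. Set $f=F_L$.

**Error.** The number of terms before step $j$ satisfies

$$K_{j-1}\le K\,2^{k_1+\dots+k_{j-1}}\le K\,2^{k_j/(\Lambda-1)}\le K\,2^{(1-\gamma)k_j/2}.$$

Each spike added at that step has $\gamma$th moment at most $M^\gamma2^{-(1-\gamma)k_j}$. Moreover, $(1-\gamma)k_j/2\ge h\Lambda^{j-1}\ge hj$. Subadditivity of $u\mapsto u^\gamma$ gives

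$$\mathbb E(f-F)^\gamma\le KM^\gamma\sum_{j\ge1}2^{-(1-\gamma)k_j/2}\le2KM^\gamma2^{-h}.$$

Similarly, $\mathbb P(f\ne F)\le\sum_jK_{j-1}2^{-k_j}\le2K2^{-h}$. This proves (6).

**Degree.** Define $c_0$ by $2c_0=\log(4/3)/\log(4\Lambda/3)$. Maximality of $L$ gives $(4\Lambda/3)^{L+1}>N/(6h)\ge\sqrt N/12$. Therefore

$$\deg f\le D_L=\tfrac43N\big\{(4\Lambda/3)^{L+1}\big\}^{-2c_0}\le\tfrac43\,12^{2c_0}N^{1-c_0}.\qquad\square$$

### A.2 Proof of Theorem 2

**Construction.** Let $X=((a_1,u_1),\dots,(a_b,u_b))$ be uniform, with $a_j\in\{\pm1\}^n$ and $u_j\in\{\pm1\}$. It has $N=b(n+1)$ coordinates. Let $\phi$ list all monomials of degree at most $C_0N^{1-c_0}$. These features are orthonormal, $d\to\infty$, and

$$\log d=O(n^{1-c_0}\log n). \tag{7}$$

Fix a positive rational $\nu\le\eta/(4b)$. Draw a uniform set $I\subseteq[n]$ and a table $e:\{\pm1\}^n\to\{\pm1\}$ whose entries are independently $-1$ with probability $\nu$. Define

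$$G^0_j(X)=u_j\chi_I(a_j),\qquad G_j(X)=G^0_j(X)\,e(a_j),$$

and let $P=P_{I,e}$ draw $Y$ from $Q_{G(X)}$. The signs $u_j$ make both $G^0$ and $G$ exactly uniform for every $I$ and $e$. This proves (i).

**The benchmark.** The function $F(X)=r_{G^0(X)}^{1/\gamma}$ is a function of $b$ monomials. It is therefore a sum of at most $2^b$ monomials with coefficients bounded by $\max_zr_z^{1/\gamma}$. Theorem 3 gives $t=\theta^\top\phi\ge F>0$ with $\mathbb P(t\ne F)=o(1)$ and

$$2\,\mathbb E\,t^\gamma\le2\,\mathbb EF^\gamma+2\,\mathbb E(t-F)^\gamma=w_0+o(1).$$

With probability $1-o(1)$, at most a fraction $2\nu$ of the table entries equal $-1$. In that case $\mathbb P(G\ne G^0)\le2b\nu\le\eta/2$. This proves (ii).

**Reduction to detecting dependence.** Let $P_0$ be the product of the marginals of $P$. It does not depend on $I$ or $e$. For any rule $C$, the function $\overline C(y)=\mathbb E\,C(X,y)$ takes values in $[0,1]$ and has integral $\operatorname{len}(C)$. The density of $Y$ is symmetric and nonincreasing in $|y|$. Among functions with these two properties, the indicator of a centered interval therefore has the largest mean. Hence

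$$\mathbb E_{P_0}C\le H\{\operatorname{len}(C)\}.$$

To prove (5), it suffices to show that $\Delta=\mathbb E_P\widehat C-\mathbb E_{P_0}\widehat C$ is at most $\eta$ with probability $1-o(1)$.

Take $c=c_0/2$. By (7) and $(1-c_0)(1+c)<1-c$, the resource bound in (iii) is at most $2^{n^{1-c}}$ for large $n$.

**Learners with bounded running time.** We build a distinguisher for LPN. From $b$ input pairs $(a_j,\ell_j)$, form one observation by drawing uniform signs $u_j$ and then drawing $Y\sim Q_z$, where $z_j=u_j\ell_j$. Run the learner on such observations, stopping it at its time bound. An unfinished run or membership decision counts as exclusion. Estimate $\Delta$ using $n$ further observations of this kind and $n$ draws from $P_0$. Accept if the estimate exceeds $\eta/2$.

The learner reads finitely many digits of each response. They can be simulated, with total variation error $o(1)$ overall, in time polynomial in its time bound. The distinguisher thus runs in time $2^{O(n^{1-c})}$.

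If the input pairs are uniform, the observations are i.i.d. from $P_0$. Both sample means then estimate the same number, and Hoeffding's inequality gives acceptance probability $o(1)$.

Suppose instead that the pairs come from LPN. Only $2^{o(n)}$ pairs are used, so their vectors $a$ are distinct with probability $1-o(1)$. For distinct vectors, independent noise signs have the same joint law as the entries $e(a)$. The whole list of observations is consequently within total variation $o(1)$ of an i.i.d. sample from a random $P_{I,e}$. The acceptance probability is at least $\mathbb P(\Delta>\eta)-o(1)$. Assumption LPN now gives $\mathbb P(\Delta>\eta)=o(1)$.

**SQ learners.** Fix the table $e$. For a query $h$, expand

$$\int h(x,y)\,Q_z(dy)=\sum_{J\subseteq[b]}h_J(x)\chi_J(z),\qquad |h_J|\le1.$$

Then

$$\mathbb E_Ph-\mathbb E_{P_0}h=\sum_{J\ne\emptyset}\mathbb E\big[h_J(X)\,\chi_J\{G(X)\}\big].$$

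For fixed $J\ne\emptyset$, the $2^n$ functions $\chi_J\circ G$ obtained by varying $I$ are distinct monomials multiplied by a common sign function. They are therefore orthonormal. The Bessel and Cauchy–Schwarz inequalities give

$$\sum_I\big(\mathbb E_{P_{I,e}}h-\mathbb E_{P_0}h\big)^2\le4^b. \tag{8}$$

Let the oracle answer $\mathbb E_{P_0}h$ whenever that answer is valid, and the true mean otherwise. Fix the learner's randomness and consider the run in which every answer is $\mathbb E_{P_0}h$. Its queries, at most $q$ in number, and its output do not depend on $I$. Apply (8) to each query and to the output. For all but

$$(q+1)\,4^b/\min(\tau,\eta)^2$$

sets $I$, this is the actual run and $\Delta\le\eta$. The displayed number is $o(2^n)$ whenever $q,1/\tau\le2^{n/4}$. This proves (iii). □

### A.3 Lower bounds in Theorem 1 and Corollary 5

Theorem 2 rules out ratio $A$ whenever a group model and a number $w$ satisfy

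$$\beta_0<\beta,\qquad A\,w_0<w,\qquad H(w)<1-\alpha. \tag{9}$$

To see this, take $\eta$ small. With probability $1-o(1)$ we have $A\,W_\gamma(\beta)\le w$, while (5) shows that length at most $w$ forces coverage below $1-\alpha$. Thus (2) holds with probability $o(1)$ for a random $P$, and with probability below $2/3$ for some fixed $P$.

In each construction below, we perturb the group probabilities to dyadic values. This preserves strict inequalities. Write $\delta=\alpha-\beta$.

**Unimodal errors.** For a small rational $\lambda>0$, use three groups.

| Group | Probability | Law of $Y$ | Radius |
|---|---|---|---|
| Easy | $1-\beta-2\delta$ | Uniform$[-\lambda,\lambda]$ | $\lambda$ |
| Middle | $2\delta$ | Uniform$[-1,1]$ | $1$ |
| Hard | $\beta$ | Uniform$[-1/\lambda,1/\lambda]$ | $\lambda$ |

The first probability is positive because $\alpha<1/2$. Only the hard group is ever missed, and it is sometimes covered, so $\beta_0<\beta$. As $\lambda\to0$,

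$$w_0\to4\delta,\qquad H(w)\to1-\alpha-\delta(1-w)\quad\text{for }0<w<1.$$

If $A<1/(4\delta)$, choose $w\in(4\delta A,1)$. Then (9) holds for small $\lambda$. All conditional laws are unimodal, which proves the lower bound in (d).

**Arbitrary errors.** Divide the middle group into $L$ equally likely groups. In group $i$, let $Y$ be uniform on $\{(i-1)/L<|y|\le i/L\}$ and use radius $i/L$. The law of $Y$ and the value $\beta_0$ are unchanged. However, $w_0\to2\delta(1+1/L)$ as $\lambda\to0$.

If $A<1/(2\delta)$, choose $w\in(2\delta A,1)$, then $L$ large and $\lambda$ small. Keep the $L$ probabilities equal in the dyadic perturbation, so that the mixture density remains monotone. This gives (9) and proves the lower bound in (c).

**Gaussian errors.** Let $\Phi$ be the standard normal distribution function. Give probability $2\alpha$ to a group with scale one and radius slightly above $\Phi^{-1}(7/8)$. Give the remaining probability to a group with scale $\lambda^2$ and radius $\lambda$. For small $\lambda$, we have $\beta_0<\alpha/2$, and $w_0$ is arbitrarily close to $4\alpha\Phi^{-1}(7/8)$. Also,

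$$H(w)\to1-2\alpha+2\alpha\{2\Phi(w/2)-1\},$$

which is below $1-\alpha$ for $0<w<2\Phi^{-1}(3/4)$. Thus (9) can be met whenever

$$A<\frac{\Phi^{-1}(3/4)}{2\alpha\,\Phi^{-1}(7/8)}=\frac{0.293\ldots}{\alpha}.\qquad\square$$

### A.4 Calibration and the upper bounds in Theorem 1(c,d)

**Lemma 7 (Calibration).** *Let $0<\zeta\le\alpha/2$ and $m\ge8/\zeta^2$. For a fixed score, with probability at least $0.95$, the rule of Section 3.2 has coverage at least $1-\alpha$, and $\widehat q\le q$ for every $q$ with $\mathbb P(S>q)\le\alpha-2\zeta$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical and true score distribution functions differ by at most $\zeta/2$, except with probability $2e^{-m\zeta^2/2}<0.05$. The calibration rank divided by $m$ lies between $1-\alpha+\zeta$ and $1-\alpha+3\zeta/2$. Both conclusions follow. □

The lemma gives the coverage requirement in every case, so assume $W=W_\gamma(\beta)<\infty$. Let $r(X)\ge0$ be any radius with $\mathbb P\{R>r(X)\}\le\beta$.

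For randomized SCP and $q>0$,

$$\mathbb P(R>qV)\le\beta+\mathbb P\{V<r(X)/q\}\le\beta+\mathbb E\,r(X)/q.$$

Taking the infimum over the family gives the bound $\beta+W/(2q)$. By Lemma 7, $\widehat q\le W/\{2(\alpha-\beta-2\zeta)\}$, where we let $q\downarrow0$ if $W=0$. The mean length is $2\widehat q\,\mathbb EV=\widehat q$. Choosing $\zeta$ small proves (c).

For unimodal errors, concavity gives, whenever $r(x)>q>0$,

$$\mathbb P\{q<R\le r(x)\mid X=x\}\le1-\frac q{r(x)}\le\frac{r(x)}{4q}.$$

Hence $\mathbb P(R>q)\le\beta+W/(8q)$. Ordinary SCP therefore has length $2\widehat q\le W/\{4(\alpha-\beta-2\zeta)\}$, proving (d). Neither argument uses the form of $r$. □

### A.5 Proof of Theorem 1(a,b)

Again assume $W=W_\gamma(\beta)<\infty$. Choose $t^*$ feasible in (1) with $\mathbb E\,t^{*\gamma}\le(1+\zeta)W/2$. If $W=0$, Markov's inequality gives $\mathbb P(R>0)\le\beta$, so $t^*=0$ is such a choice.

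**Two sampling events.** For a class of sets with VC dimension $v$, the expected largest deviation between empirical and true probabilities on $n_0$ observations is $O(\sqrt{v/n_0})$ (Devroye & Lugosi, 2001). Apply this to halfspaces in $(\phi(X),T)\in\mathbb R^{d+1}$. With blocks of size $O_\zeta(d)$, all these deviations are at most $\zeta^2$ on every block, with probability at least $0.95$.

By Markov's inequality, each block satisfies $\widehat{\mathbb E}\,t^{*\gamma}\le(1+\zeta)\mathbb E\,t^{*\gamma}$ with probability at least $\zeta/2$. Some block does so with probability at least $1-e^{-3}>0.95$. We work on these two events.

**Length in (b).** Since $t^*\ge0$, we have $(1-t^*/T)_+\le\mathbf 1\{T>t^*\}$. Thus $t^*$ is feasible in (3) on every block, and

$$\widehat w\le(1+\zeta)^3W/2.$$

Each set $\{\widehat t>u^{1/\gamma}\}$ is a halfspace. Comparing with the selected block gives

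$$\mathbb E\,\widehat s=\int_0^{\widehat w/\zeta}\mathbb P(\widehat t>u^{1/\gamma})\,du\le(1+\zeta)\widehat w,\qquad \mathbb P(\widehat t_+^{\,\gamma}>\widehat w/\zeta)\le\zeta+\zeta^2. \tag{10}$$

The second inequality uses Markov's inequality on that block, and also holds when $\widehat w=0$.

**Coverage in (b).** For fixed $t\ge0$ and $T>0$,

$$\mathbb P_V(VT>t)\le(1-t/T)_+/\rho'.$$

For each $v$, the set $\{vT>\widehat t\}$ is a halfspace. Averaging over $v$ and using the constraint in (3), we obtain

$$\mathbb P(VT>\widehat t)\le(\beta+\zeta^2)/\rho'+\zeta^2.$$

If the score in (4) is positive, then either $VT>\widehat t$ or clipping has occurred. By (10),

$$\mathbb P(S>0)\le(\beta+\zeta^2)/\rho'+\zeta+2\zeta^2.$$

Since $\beta/\rho'<\alpha$, this is at most $\alpha-2\zeta$ for small $\zeta$. Lemma 7 gives $\widehat q\le0$ and coverage at least $1-\alpha$. With overall probability at least $0.85$,

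$$\operatorname{len}(\widehat C)\le2\,\mathbb E\,\widehat s\ \mathbb EV^{-\gamma}\le(1+\zeta)^4\kappa_\gamma(\rho')\,W.$$

Take $\rho'\in(\rho,1)$ close to $\rho$, and then take $\zeta$ small.

**Running time in (b).** We may round $T$ upward to a rational number within a factor $1+\zeta$. Replacing $t^*$ by $(1+\zeta)t^*$ in the argument costs a further factor $(1+\zeta)^\gamma$.

The constraints in (3) are polyhedral. For $\gamma>1$, first minimize $\max_it(X_i)$ by linear programming, and call its value $M$. If $M=0$, the problem is solved. Otherwise the optimum of (3) lies in $[M^\gamma/n_0,M^\gamma]$, and an optimal solution has all $t(X_i)\le n_0M$. Interpolating $u^\gamma$ linearly at polynomially many points of $[0,n_0M]$ gives a linear program with relative error at most $\zeta$.

**Part (a).** For any $\gamma>0$, replace the last constraint in (3) by $\widehat{\mathbb E}\,\mathbf 1\{T>t\}\le\beta+\zeta^2$, and set $V=1$ in (4). The function $t^*$ remains feasible and (10) is unchanged. Now $\mathbb P(S>0)\le\beta+\zeta+3\zeta^2$, which is at most $\alpha-2\zeta$ for small $\zeta$. The same argument gives length at most $(1+\zeta)^4W$. □

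### A.6 Proof of Proposition 4

The upper bounds in Appendix A.4 hold for every family of radii. For the lower bounds, only the construction of the benchmark in Appendix A.2 changes. Choose a function $F$ of $G^0(X)$ with $g(F)=r_{G^0(X)}$.

For (a), apply Theorem 3 with exponent $1/2$ to $-F$. This gives a polynomial $t\le F$ of the required degree with $\mathbb P(t\ne F)=o(1)$. Monotonicity gives $2\,\mathbb E\,g(t)\le w_0$. Appendices A.2 and A.3 then apply.

For (b), fix $L$ and run $L$ steps of the iteration in Appendix A.1, starting from $F\ge0$, with constants $k_1,\dots,k_L$ chosen successively. Put $K_0=2^b$ and $K_j=K_{j-1}2^{k_j}$. Step $j$ changes the function on a set of probability at most $K_{j-1}2^{-k_j}$, and $F_j\le MK_j$ everywhere. Thus

$$\mathbb E\,g(F_j)\le\mathbb E\,g(F_{j-1})+K_{j-1}2^{-k_j}\,g(MK_{j-1}2^{k_j}).$$

Because $g(t)=o(t)$, a large $k_j$ makes both the added term and the probability of change at most $\eta/(2L)$.

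For large $N$, Lemma 6 applies at every step, and the final degree is at most $(3/4)^LN$. Use the monomials of at most this degree as features. Then $d\le2^{\epsilon_LN}$, where $\epsilon_L\to0$ as $L\to\infty$. Given a polynomial SQ learner, choose $L$ so that its number of queries and inverse tolerance are at most $2^{n/4}$ for large $n$. The SQ argument in Appendix A.2 gives (5), and Appendix A.3 gives the lower bounds. □
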